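# Sharp convergence of the semidefinite programming hierarchy for packing problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Laat and Vallentin extended Lasserre's hierarchy to compact topological packing graphs and proved that it reaches the independence number $\alpha$ after $\alpha$ steps. We show that the number of steps is bounded by the tree-independence number, which is at most $\alpha$. For packings of balls, spherical caps, and other fat bodies in dimension $d$, we deduce that $O(\alpha^{1-1/d})$ steps suffice and that step $t$ has relative error $O(t^{-1/(d-1)})$, uniformly in the container, the sizes, and the weights. We prove unconditionally that both orders are optimal for every $d\ge2$.

## 1 Introduction

### 1.1 Packing problems and packing graphs

A packing of bodies in a container is an independent set in the graph whose vertices are the admissible positions and whose edges join overlapping positions. De Laat and Vallentin [15] call a graph $G=(V,E)$ on a compact Hausdorff space a *compact topological packing graph* when every finite clique lies in an open clique. Its independence number $\alpha(G)$ is finite.

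The basic example is $G(V,\theta)$, where $V$ is a compact metric space and points are adjacent when their distance lies in $(0,\theta)$. For $V=S^d$ the independent sets are spherical codes. For $V\subset\mathbb R^d$ we write $G(V)=G(V,1)$. Its independent sets are the packings of balls of diameter one with centers in $V$.

Throughout, $w\colon V\to\mathbb R_{\ge0}$ is continuous, $\alpha_w(G)$ is the largest weight of an independent set, and $\alpha(W)$ is the independence number of the subgraph induced by $W\subseteq V$.

### 1.2 The hierarchy

Let $I_t$ be the compact space of independent sets with at most $t$ elements [15, Section 2]. For a kernel $K$ on $I_t$ and $S\in I_{2t}$ put
$$A_tK(S)=\sum_{J,J'\in I_t:\ J\cup J'=S}K(J,J').$$
A positive Radon measure $\lambda$ on $I_{2t}$ is *feasible at step $t\ge1$* if $\lambda(\{\emptyset\})=1$ and $\lambda(A_tK)\ge0$ for all continuous positive definite kernels $K$. Identifying $V$ with the singletons, set
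$$\mathrm{las}_t(G,w)=\sup\Big\{\int_V w\,d\lambda:\lambda\text{ is feasible at step }t\Big\},\qquad \mathrm{las}_t(G)=\mathrm{las}_t(G,1).$$
These numbers are finite, nonincreasing in $t$, and at least $\alpha_w(G)$. The main theorem of [15] is
$$\mathrm{las}_{\alpha(G)}(G)=\alpha(G).\tag{1}$$
We ask how many steps geometric problems really need, and how good the earlier steps are.

### 1.3 Tree decompositions and geometric graphs

*Measurable* refers to the Baire $\sigma$-algebra, generated by the continuous functions. On metrizable spaces this is the Borel $\sigma$-algebra.

**Definition 1.** A *tree decomposition* of a measurable set $W\subseteq V$ is a finite tree with a measurable *bag* $B_u\subseteq W$ at each node $u$, such that

- (T1) the nodes whose bags contain a given vertex of $W$ form a nonempty subtree;
- (T2) any two adjacent vertices of $W$ lie in a common bag.

The *tree-independence number* $\tau(W)$ is the least possible value of $\max_u\alpha(B_u)$. We write $\tau(G)=\tau(V)$.

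For finite graphs this parameter is due to Yolov [26] and to Dallard, Milanič, and Štorgel [9]. A single bag shows that $\tau(G)\le\alpha(G)$.

The next definition adapts the notion of low density from computational geometry; see [13]. Unless stated otherwise, cubes are closed and axis-parallel.

**Definition 2.** Let $d\ge2$ and $\kappa\ge1$. A compact topological packing graph is *$(d,\kappa)$-geometric* if there is a measurable map $v\mapsto Z_v$ with finitely many values, all compact connected subsets of $\mathbb R^d$ of positive diameter, such that

- (G1) $Z_u\cap Z_v\ne\emptyset$ whenever $u$ and $v$ are adjacent;
- (G2) $\alpha(\{v:Z_v\cap Q\neq\emptyset,\ \operatorname{diam}Z_v\ge s\})\le\kappa$ for every $s>0$ and every cube $Q$ of side $s$.

In Section 3.1 we show that this covers:

- *Codes in $S^d$ and in $\mathbb R\mathrm P^d$*, for every minimum distance.
- *Packings of caps in $S^d$, or of balls in a compact part of $\mathbb R^d$*, with arbitrary radii.
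- *Packings of congruent copies of a convex body* in a compact part of $\mathbb R^d$.

In the first two cases $\kappa$ depends only on $d$, and in the third only on the shape of the body.

### 1.4 Convergence of the hierarchy

Our first theorem strengthens (1) under the same hypotheses.

**Theorem 1.** *Let $G$ be a compact topological packing graph. Then $\mathrm{las}_t(G,w)=\alpha_w(G)$ for all $t\ge\tau(G)$.*

Below, $c_d$ and $C_d$ are positive constants that depend only on $d$ and may change between statements.

**Theorem 2.** *Let $G$ be $(d,\kappa)$-geometric.*

*(a) If $t\ge C_d\,\kappa\,\alpha(G)^{1-1/d}$, then $\mathrm{las}_t(G,w)=\alpha_w(G)$.*

*(b) For every $t\geq1$,*
$$\alpha_w(G)\ge\Big(1-24d\,(\kappa/t)^{1/(d-1)}\Big)\,\mathrm{las}_t(G,w).$$

For fixed $d$ both parts have the optimal order, already for equal balls without weights.

**Theorem 3.** *For all $d\ge2$ and $t\ge1$ there is a finite set $F\subset\mathbb R^d$ with*
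$$\alpha(G(F))\le C_d\,t^{d/(d-1)}\qquad\text{and}\qquad\mathrm{las}_t(G(F))\ge\alpha(G(F))+t.$$

We prove these theorems in Sections 2, 3, and 4. In Section 5 we combine them to find the worst error as a function of $t$ and $\alpha$, and we apply them to codes and to the sphere packing density.

Our results concern fixed dimension, since $\kappa$ and $C_d$ grow with $d$. The lower bounds use specially built containers or weights. We claim no lower bound for the unweighted problem on the whole sphere or on $\mathbb R^d$.

### 1.5 Related results in the literature

For finite graphs, (1) goes back to Lasserre and Laurent; see [16]. Bekker and Oliveira [3] and Bekker [2] proved convergence of the $k$-point and copositive hierarchies for packing graphs. Baek and Vargas [1] proved that the de Klerk–Pasechnik hierarchy for finite graphs is exact at step $\alpha-1$. Cohn and Salmon [8] proved that the Euclidean limits of $\mathrm{las}_t$ converge to the sphere packing density. We know of no earlier bound sublinear in $\alpha$ for the problems of Section 1.3.

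| Quantity | From (1) | This paper |
|---|---|---|
| Steps, general graphs | $\alpha$ | $\tau\le\alpha$ |
| Steps, fat bodies in dimension $d$ | $\alpha$ | $O(\alpha^{1-1/d})$ |
| Steps, codes in $S^d$ with angle $\theta$ | $O(\theta^{-d})$ | $O(\theta^{1-d})$ |
| Error at step $t$, density in $\mathbb R^d$ | $O(t^{-1/d})$ | $O(t^{-1/(d-1)})$ |

Several of our tools come from the study of finite graphs. The finite part of the proof of Theorem 1 combines two known arguments. One is inclusion-exclusion on a set of small independence number, as in Karlin, Mathieu, and Nguyen [14]; see also Stamoulis [22]. The other is gluing along a tree, used for bounded treewidth by Wainwright and Jordan [25]; see also Bienstock and Ozbay [5].

Section 3 adapts the separators of Smith and Wormald [21] and Chan [7], and the shifted quadtrees of Chan [7] and Erlebach, Jansen, and Seidel [10]. Galby, Munaro, and Yang [11] related shifting to the tree-independence number. Magen and Moharrami [17] used a similar averaging to analyze the Sherali–Adams hierarchy on minor-free graphs.

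Theorem 3 starts from the Grigoriev–Schoenebeck theorem [12, 20] and transports a feasible solution through a reduction, as in Tulsiani [23]. Encoding inequalities by slightly displaced balls is due to Marx [18] and to Marx and Sidiropoulos [19]. The exponents $1-1/d$ and $d-1$ occur in running time lower bounds under the exponential time hypothesis [4, 19] and its gap version [6]. Theorem 3 needs no complexity assumption.

## 2 Convergence along a tree; Proof of Theorem 1

We first pass to a finite graph. Let $\mathcal P$ be a partition of $V$ into finitely many nonempty measurable cliques. Let $H$ be the graph on $\mathcal P$ in which distinct parts are adjacent when their union is a clique, and put $\bar w(P)=\sup_Pw$. The quotient map $\pi\colon V\to\mathcal P$ is injective on each independent set of $G$ and sends it to an independent set of $H$.

**Lemma 1.** *Given $\eta>0$ and finitely many measurable sets, one can choose $\mathcal P$ so that each given set is a union of parts and $\alpha_{\bar w}(H)\le\alpha_w(G)+\eta$.*

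*Proof.* By Urysohn's lemma, the measurable open cliques form a base of $V$. For $1\le r\le\alpha(G)+1$, every $x\in V^r$ has a neighborhood $U_1\times\dots\times U_r$, with factors from this base, of one of two kinds:

1. $U_i\cup U_j$ is a clique for some $i\ne j$;
2. $r\le\alpha(G)$ and $\sum_i\sup_{U_i}w\le\alpha_w(G)+\eta$.

Indeed, the first kind exists if two coordinates of $x$ are equal or adjacent. Otherwise the second kind exists, by continuity of $w$.

Cover each $V^r$ by finitely many such boxes. Let $\mathcal P$ consist of the atoms of the algebra generated by all their factors and the given sets. The case $r=1$ shows that the parts are cliques.

If $P_1,\dots,P_r$ are distinct and independent in $H$, with $r\le\alpha(G)+1$, then $P_1\times\dots\times P_r$ lies in one of the boxes. That box must be of the second kind. So $H$ has no independent set of size $\alpha(G)+1$, and the weight bound follows. ∎

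**Lemma 2.** *Let $\lambda$ be feasible at step $t$, and put $y_X=\lambda(\{S\in I_{2t}:\pi(S)=X\})$ for $X\subseteq\mathcal P$. Then the matrix $(y_{X\cup X'})_{|X|,|X'|\le t}$ is positive semidefinite.*

*Proof.* Consider the functions $f\colon I_t\to[-1,1]$ for which $A_t(f\otimes f)$ is measurable and has nonnegative $\lambda$-integral. This class contains the continuous functions. By dominated convergence it is closed under pointwise limits of sequences. Hence it contains all measurable $f\colon I_t\to[-1,1]$.

For continuous $g$, the function $J\mapsto\sum_{v\in J}g(v)$ is continuous on each $I_r$, because an independent set near $J$ consists of exactly one point near each point of $J$ [15, proof of Lemma 2]. Taking limits again, $J\mapsto|J\cap P|$ is measurable for every part $P$. So $J\mapsto\pi(J)$ is measurable.

Given numbers $c_X\in[-1,1]$, take $f(J)=c_{\pi(J)}$. Since $\pi$ is injective on independent sets,
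$$0\le\int A_t(f\otimes f)\,d\lambda=\sum_{|X|,|X'|\le t}c_Xc_{X'}\,y_{X\cup X'}.\qquad∎$$

Theorem 1 is the case $W=V$ of the following proposition.

**Proposition 1.** *If $\lambda$ is feasible at step $t$ and $W\subseteq V$ is measurable with $\tau(W)\le t$, then $\int_Ww\,d\lambda\le\alpha_w(G)$.*

*Proof.* Take a tree decomposition of $W$ with $\alpha(B_u)\le t$ for all $u$. Apply Lemma 1 to its bags, and let $\mathcal B_u$ be the set of parts contained in $B_u$.

*Local distributions:* We have $y_Y=0$ when $Y\subseteq\mathcal B_u$ and $|Y|>t$. So the full matrix $(y_{Y\cup Y'})_{Y,Y'\subseteq\mathcal B_u}$ is a principal submatrix of the one in Lemma 2, padded with zeros. It is therefore positive semidefinite. For $X\subseteq\mathcal B_u$ define
$$p_u(X)=\sum_{X\subseteq Y\subseteq\mathcal B_u}(-1)^{|Y\setminus X|}y_Y.$$
Möbius inversion gives
$$y_Y=\sum_{Y\subseteq X\subseteq\mathcal B_u}p_u(X),\tag{2}$$
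and hence, for all real coefficients $c_Y$,
$$0\le\sum_{Y,Y'\subseteq\mathcal B_u}c_Yc_{Y'}y_{Y\cup Y'}=\sum_{X\subseteq\mathcal B_u}p_u(X)\Big(\sum_{Y\subseteq X}c_Y\Big)^2.$$
By Möbius inversion, the inner sum can be any prescribed function of $X$. Thus $p_u\ge0$. By (2), $p_u$ has total mass $y_\emptyset=1$ and satisfies $p_u(X)\le y_X$. So it is a probability distribution on independent sets of $H$.

*Gluing:* The law of a random subset $X$ of a finite set is determined by the probabilities $\Pr(Y\subseteq X)$. So, by (2), $p_u$ and $p_{u'}$ have the same marginal on $\mathcal B_u\cap\mathcal B_{u'}$.

Root the tree, sample from the distribution at the root, and process the other nodes with parents before children. At a node $u$ with parent $u'$, property (T1) says that the parts of $\mathcal B_u$ already decided are exactly those in $\mathcal B_u\cap\mathcal B_{u'}$. Sample the others from $p_u$, conditioned on these decisions.

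This gives a random set $X$ such that $X\cap\mathcal B_u$ has law $p_u$ for every $u$. By (T2), each edge of $H$ between parts of $W$ lies in some $\mathcal B_u$. So $X$ is almost surely independent.

*Objective value:* By (2), $\Pr(P\in X)=y_{\{P\}}=\lambda(P)$ for each part $P\subseteq W$. Hence
$$\int_Ww\,d\lambda\le\sum_{P\subseteq W}\bar w(P)\,y_{\{P\}}=\mathbb E\sum_{P\in X}\bar w(P)\le\alpha_w(G)+\eta.$$
Let $\eta\to0$. ∎

*Remark.* Theorem 1 can give small explicit constants. For $G(S^2,\theta)$ with $\theta<\pi/2$, use a path whose bags are the zones with latitude in $[j\eta,(j+1)\eta+\theta]$, where $\eta$ is small. Caps of radius $\theta/2$ centered in one bag lie in a zone of area at most $4\pi\sin(\theta+\eta/2)$, and each has area $4\pi\sin^2(\theta/4)$. So $\tau\le\sin\theta/\sin^2(\theta/4)<16/\theta$. Step $\lfloor16/\theta\rfloor$ is therefore exact, while $\alpha$ has order $\theta^{-2}$.

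## 3 Geometric graphs; Proof of Theorem 2

### 3.1 Packings of fat bodies

Let $M$ be $\mathbb R^d$ or a compact connected Riemannian $d$-manifold without boundary. A nonempty bounded connected open set $O\subseteq M$ is *$\gamma$-fat* if
$$\operatorname{vol}(O\cap B(x,r))\ge\gamma r^d\qquad\text{for all }x\in O\text{ and }0<r\le\operatorname{diam}O.$$
Balls are $\gamma$-fat with $\gamma$ depending only on $M$, because the intersection contains a ball of radius $r/2$. A bounded open convex set in $\mathbb R^d$ is $\gamma$-fat with $\gamma=\operatorname{vol}O/(\operatorname{diam}O)^d$, as one sees by shrinking it toward $x$. So the next proposition covers the examples of Section 1.3.

**Proposition 2.** *Let $G$ be a compact topological packing graph, and let $O_v\subseteq M$, for $v\in V$, be $\gamma$-fat sets whose closures depend continuously on $v$ in the Hausdorff metric. Suppose distinct $u,v$ are adjacent exactly when $O_u\cap O_v\ne\emptyset$. Then $G$ is $(d,\kappa)$-geometric, with $\kappa$ depending only on $M$ and $\gamma$.*

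*Proof.* There is a $1$-Lipschitz map $\phi\colon M\to\mathbb R^d$ with $\operatorname{vol}\phi^{-1}(Q)\le C_M\operatorname{vol}Q$ for all cubes $Q$. For $M=\mathbb R^d$ take the identity. Otherwise take a smooth triangulation of $M$, and map its barycentric subdivision simplicially onto one $d$-simplex by sending barycenters of $i$-faces to the $i$-th vertex. This map is Lipschitz, and it is bi-Lipschitz on each of finitely many simplices. A multiple of it will do.

The number $\delta=\min_v\operatorname{diam}\phi(\overline{O_v})$ is positive, by compactness and because the fibers of $\phi$ have volume zero. Tile $\mathbb R^d$ by a grid of cubes of diameter $\delta/8$, and let $Z_v$ be the union of the tiles meeting $\phi(\overline{O_v})$. These sets are compact and connected, only finitely many occur, and (G1) holds. The map $v\mapsto Z_v$ is measurable because the distance from $\phi(\overline{O_v})$ to a given tile is continuous in $v$.

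All $Z_v$ have diameter at least $\delta$, so it suffices to check (G2) for $s\ge\delta$. Suppose $Z_v$ meets $Q$ and has diameter at least $s$. Then $\operatorname{diam}O_v\ge s/2$, and some $x_v\in O_v$ has $\phi(x_v)$ within distance $s/4$ of $Q$. The set $O_v\cap B(x_v,s/2)$ has volume at least $\gamma(s/2)^d$, and $\phi$ maps it into the cube of side $3s$ concentric with $Q$. For independent vertices these sets are disjoint, so there are at most $6^dC_M/\gamma$ of them. ∎

### 3.2 Exact convergence

In the rest of this section $G$ is $(d,\kappa)$-geometric. Theorem 2(a) follows from Theorem 1 and the next lemma.

**Lemma 3.** *Every measurable $W\subseteq V$ satisfies $\tau(W)\le C_d\,\kappa\,\alpha(W)^{1-1/d}$.*

*Proof.* Put $\beta=1/(2\cdot3^d)$ and $C'=1+2d\cdot16^{d-1}$. Choose $C_d\ge2C'/\beta$ with
$$C'+C_d(1-\beta/2)^{1-1/d}\le C_d.$$
We use induction on $a=\alpha(W)$. If $\beta a/2\le C'\kappa a^{1-1/d}$, a single bag suffices. So assume
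$$C'\kappa a^{1-1/d}<\beta a/2.\tag{3}$$

Fix points $z_v\in Z_v$ that depend only on the set $Z_v$, and write $W(R)=\{v\in W:z_v\in R\}$. There are finitely many such points, so there is a smallest cube $R$ with $\alpha(W(R))\ge\beta a$. It is not a single point, by (G2) and because $\beta a>\kappa$. After translating and scaling, $R=[-1,1]^d$. The cube $2R$ is covered by $3^d$ cubes smaller than $R$, so $\alpha(W(2R))\le a/2$.

Let $k=\lceil a^{1/d}\rceil$. For $1\le j\le k$ put
$$R_j=(1+j/k)R,\qquad X_j=\{v\in W:Z_v\cap\partial R_j\ne\emptyset\}.$$
Call $v$ *small* if $\operatorname{diam}Z_v<1/(2k)$. Small members of different sets $X_j$ have disjoint sets $Z_v$, so they are distinct and nonadjacent. Hence, for some $j$, the small members of $X_j$ have independence number at most $a/k$. The surface $\partial R_j$ is covered by $2d(8k)^{d-1}$ cubes of side $1/(2k)$. Applying (G2) to the other members of $X_j$ gives
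$$\alpha(X_j)\le a/k+2d\kappa(8k)^{d-1}\le C'\kappa a^{1-1/d}.$$

Since the $Z_v$ are connected, $W\setminus X_j$ splits into $W_{\rm in}$ and $W_{\rm out}$, according to whether $Z_v$ lies inside or outside $R_j$. No edge joins these two sets, and $\alpha(W_{\rm in})\le\alpha(W(2R))\le a/2$. From $W(R)\subseteq W_{\rm in}\cup X_j$ and (3) we get $\alpha(W_{\rm in})\ge\beta a/2$. Thus
$$\alpha(W_{\rm out})\le a-\alpha(W_{\rm in})\le(1-\beta/2)a.$$

Join tree decompositions of $W_{\rm in}$ and $W_{\rm out}$ by an edge, and add $X_j$ to every bag. By induction,
$$\tau(W)\le C'\kappa a^{1-1/d}+C_d\,\kappa\big((1-\beta/2)a\big)^{1-1/d}\le C_d\,\kappa\,a^{1-1/d}.\qquad∎$$

### 3.3 The rate of convergence

**Lemma 4.** *Let $k=2^b$ with $b\ge0$ an integer. There is a random measurable set $W\subseteq V$, taking finitely many values, such that $\tau(W)\le3d\kappa k^{d-1}$ always, and $\Pr(v\in W)\ge1-2d/k$ for every $v$.*

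*Proof.* Scale so that all $Z_v$ have diameter at least $1$, and define the integer $i(v)$ by $2^{i(v)}\le\operatorname{diam}Z_v<2^{i(v)+1}$. Let $h=b+\max_vi(v)$ and choose $z$ uniformly in $[0,2^h)^d$. For $0\le j\le h$, a *$j$-cell* is a cube $z+2^j(m+[0,1]^d)$ with $m\in\mathbb Z^d$. For $j\ge1$, its *children* are the $(j-1)$-cells it contains.

Let $W$ consist of those $v$ for which $Z_v$ lies in the interior of an $(i(v)+b)$-cell. In each coordinate direction, $Z_v$ meets a wall of these cells with probability at most $2/k$. This gives the probability bound.

The nodes of our tree are the $h$-cells that meet some $Z_v$, all their descendants, and an extra root with an empty bag that is joined to these $h$-cells. The bag of a cell $R$ consists of the $v\in W$ such that $Z_v$ meets $R$ but does not lie in the interior of a child of $R$.

For $v\in W$, let $R_v$ be the smallest cell having $Z_v$ in its interior. A cell meeting $Z_v$ either contains $R_v$ or is contained in it. So the cells whose bags contain $v$ are exactly the cells inside $R_v$ that meet $Z_v$. They form a subtree, which proves (T1). If $u,v\in W$ are adjacent, a $0$-cell containing a point of $Z_u\cap Z_v$ has both in its bag. This proves (T2).

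The bag of a $0$-cell has independence number at most $\kappa$, by (G2). Now let $v$ lie in the bag of a $j$-cell $R$ with $j\ge1$. By connectedness, $Z_v$ meets the boundary of a child of $R$. This forces $i(v)+b\ge j$, so $\operatorname{diam}Z_v\ge2^j/k$. The boundaries of the children are covered by $3dk^{d-1}$ cubes of side $2^j/k$, and (G2) completes the proof. ∎

*Proof of Theorem 2(b).* Note that $(3d)^{1/(d-1)}\le6$. If $t<3d\kappa$, the factor in the statement is negative and there is nothing to prove. Otherwise let $k$ be the largest power of two with $3d\kappa k^{d-1}\le t$. Then
$$2d/k\le4d\,(3d\kappa/t)^{1/(d-1)}\le24d\,(\kappa/t)^{1/(d-1)}.$$
For $\lambda$ feasible at step $t$, Proposition 1 and Lemma 4 give
$$(1-2d/k)\int_Vw\,d\lambda\le\mathbb E\int_Ww\,d\lambda\le\alpha_w(G).\qquad∎$$

## 4 Lower bounds; Proof of Theorem 3

For a finite graph, a feasible measure is a nonnegative vector $(y_J)_{|J|\le2t}$ that vanishes on sets which are not independent, has $y_\emptyset=1$, and makes $(y_{J\cup J'})_{|J|,|J'|\le t}$ positive semidefinite. We construct such a vector from a Boolean formula.

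### 4.1 A hard formula

A *clause* $\sigma$ is a disjunction of three literals on distinct variables. Let $u_\sigma\colon\{0,1\}^n\to\{0,1\}$ indicate that $\sigma$ is violated. The *degree* of a function on $\{0,1\}^n$ is that of its multilinear representation.

We use the following theorem of Grigoriev [12] and Schoenebeck [20]. There is a constant $c_0>0$ such that, for $64n$ independent uniformly random clauses, with probability $1-o(1)$ there is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $c_0n$ with
$$\tilde{\mathbb E}\,1=1,\qquad\tilde{\mathbb E}f^2\ge0\ \text{ if }\deg f\le c_0n/2,\qquad\tilde{\mathbb E}\,u_\sigma=0\ \text{ for every chosen clause }\sigma.\tag{4}$$

**Lemma 5.** *Let $\Delta=18\cdot64^2$. For all large $n$ there is a formula with $n$ variables and at most $64n$ clauses such that each variable occurs in at most $\Delta$ clauses, each assignment violates at least $n$ clauses, and a functional satisfying (4) exists.*

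*Proof.* In the random formula, a fixed assignment violates $8n$ clauses on average. By Chernoff's bound it violates at most $4n$ with probability at most $e^{-n}$. So with probability $1-o(1)$ every assignment violates more than $4n$ clauses.

Two random clauses share a variable with probability at most $9/n$. By Markov's inequality, with probability at least $1/2$ at most $\Delta n$ ordered pairs of different clauses do so. Fix a formula having these two properties and satisfying (4). Delete each clause that shares a variable with at least $\Delta$ others. This deletes at most $n$ clauses, and the remaining formula is as required. ∎

Fix such a formula. In each clause, list the positive literals before the negative ones.

### 4.2 Drawing the formula in a box

Write $[m]=\{1,\dots,m\}$ and put
$$L=\lceil(65n)^{1/(d-1)}\rceil,\qquad N=2d\Delta,\qquad\Omega=[L]^{d-1}\times[6NL].$$
Points of $\Omega$ are *sites*, and the last coordinate is the *height*. A *line* is a maximal set of sites that differ in only one given coordinate. Divide the heights, from bottom to top, into six *zones* of $NL$ consecutive values.

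Give each variable and each clause its own point $a\in[L]^{d-1}$, and call the vertical line over $a$ its *trunk*. The *occurrence* $(\sigma,j)$ is the $j$-th literal of $\sigma$. Assign it zone $j$ if it is positive and zone $j+3$ if it is negative. Within each clause the zones then increase with $j$.

The next lemma uses random intermediate points, as in Valiant and Brebner [24].

**Lemma 6.** *Each occurrence $(\sigma,j)$ can be given a lattice path, its* branch*, which runs at a constant height in its zone from the trunk of $\sigma$ to the trunk of its variable. This can be done so that different branches have different endpoints, and each line contains at most one of all the maximal straight segments of the branches.*

*Proof.* For $a,z\in[L]^{d-1}$, a height $h$, and $1\le i\le d-1$, consider the line
$$\ell_i(a,z,h)=\{(z_1,\dots,z_{i-1},r,a_{i+1},\dots,a_{d-1},h):r\in[L]\}.$$
These $d-1$ lines connect $(a,h)$ to $(z,h)$. We treat the occurrences one by one. For an occurrence whose trunks lie over $a$ and $a'$, we choose $z$ and a height $h$ in its zone, and we reserve all lines $\ell_i(a,z,h)$ and $\ell_i(a',z,h)$.

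We claim that previously reserved lines can be avoided. For uniformly random $(z,h)$, the line $\ell_i(a,z,h)$ is uniform among $NL^i$ lines. If one of these is already reserved, it has the form $\ell_i(a'',z'',h'')$, where $a''$ agrees with $a$ in coordinates $i+1,\dots,d-1$. There are $L^i$ such points $a''$, and each belongs to at most $\Delta$ occurrences. So $\ell_i(a,z,h)$ is already reserved with probability at most $\Delta/N$, and the same holds for $a'$. Since $2(d-1)\Delta/N<1$, the claim follows.

Let the branch be a shortest path from $(a,h)$ to $(a',h)$ along its reserved lines. Between two of its points on one reserved line, such a path is straight. So each line contains at most one of its maximal segments. Its endpoints lie on its reserved lines in the first coordinate direction, so they are not endpoints of another branch. ∎

### 4.3 The set of centers

Give each line $\ell$ a unit vector $e_\ell$ along it and a set of *values*:

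- A variable trunk points upward and has values $\{0,1\}$.
- A clause trunk points upward and has values $\{1,2,3\}$.
- A line containing a segment of a branch points in the direction of travel and has values $\{0,1\}$.
- Every other line has an arbitrary orientation and the single value $0$.

A *state* $s$ at a site $p$ selects a value $s_\ell$ for each of the $d$ lines through $p$, subject to three rules.

- (S1) If the branch of $(\sigma,j)$ starts at $p$ along $\ell$, and the trunk of $\sigma$ has value $j$, then $s_\ell=1$.
- (S2) If a branch turns at $p$ from $\ell$ to $\ell'$, then $s_\ell\le s_{\ell'}$.
- (S3) If the branch of $(\sigma,j)$ ends at $p$ along $\ell$, and $s_\ell=1$, then the value of the variable trunk makes the $j$-th literal of $\sigma$ true.

With $\varepsilon=1/(20d)$, define
$$F=\Big\{p+\varepsilon\sum_{\ell\ni p}s_\ell e_\ell:\ p\in\Omega,\ s\text{ a state at }p\Big\}.$$
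Different pairs $(p,s)$ give different points.

**Lemma 7.** *A subset of $F$ is independent exactly when it has at most one state at each site, and $s_\ell\le s'_\ell$ whenever it has states $s,s'$ at consecutive sites $p,p+e_\ell$ of a line $\ell$. No distance in $F$ lies in $(1-\varepsilon/2,1)$.*

*Proof.* The displacements of two points from their sites differ by at most $3\varepsilon$ in each coordinate, hence by at most $3\varepsilon\sqrt d<0.11$ in norm. So points at one site have distance less than $0.11$. Points whose sites are at least $\sqrt2$ apart have distance greater than $1$.

For sites $p$ and $p+e_\ell$, the difference of the two points has component $1+\varepsilon(s'_\ell-s_\ell)$ along $e_\ell$. If $s_\ell\le s'_\ell$, their distance is at least $1$. Otherwise its square is at most
$$(1-\varepsilon)^2+9(d-1)\varepsilon^2\le1-\varepsilon\le(1-\varepsilon/2)^2.\qquad∎$$

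**Lemma 8.** *We have $\alpha(G(F))\le|\Omega|-n/(d\Delta)$.*

*Proof.* Take an independent set that leaves $q$ sites empty. Call a line *broken* if it contains an empty site. There are at most $dq$ broken lines. Along every other line $\ell$ the values are nondecreasing in direction $e_\ell$.

Call a clause *spoiled* if its trunk, the trunk of one of its variables, or a line containing a segment of one of its branches is broken. Each broken line spoils at most $\Delta$ clauses.

Define an assignment $x$ as follows. If the trunk of variable $i$ is unbroken, let $x_i$ be its value at the top of zone 3. Otherwise let $x_i=0$. We show that $x$ satisfies every unspoiled clause $\sigma$.

Let $g(j)$ be the value of the trunk of $\sigma$ at the start of its $j$-th branch. The zones increase with $j$, so $g\colon\{1,2,3\}\to\{1,2,3\}$ is nondecreasing. It therefore has a fixed point $j$. By (S1), (S2), and monotonicity, the value $1$ propagates along the whole $j$-th branch. By (S3), the value of the variable trunk at its end makes the $j$-th literal true.

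If this literal is positive, that trunk has value $1$ somewhere in zones 1–3, so $x_i=1$. If it is negative, the trunk has value $0$ somewhere in zones 4–6, so $x_i=0$. In both cases $x$ satisfies $\sigma$. Lemma 5 now gives $n\le d\Delta q$. ∎

**Lemma 9.** *If $12dt\le c_0n$, then $\mathrm{las}_t(G(F))\ge|\Omega|$.*

*Proof.* For $x\in\{0,1\}^n$, let $j_\sigma(x)$ be the position of the first true literal of $\sigma$, or $3$ if there is none. Give each line a single value, used at all its sites:

- The trunk of variable $i$ gets $x_i$, and the trunk of $\sigma$ gets $j_\sigma(x)$.
- The lines containing segments of the branch of $(\sigma,j)$ get $1$ if $j=j_\sigma(x)$, and $0$ otherwise.
- All other lines get $0$.

Rules (S1) and (S2) hold everywhere. Rule (S3) fails exactly at the ends of the third branches of the violated clauses, and these sites are distinct. By Lemma 7, the states at the remaining sites form an independent set $S(x)$, with
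$$|S(x)|=|\Omega|-\sum_\sigma u_\sigma(x).$$

For $J\subseteq F$, let $\xi_J(x)$ indicate that $J\subseteq S(x)$. The value of each line depends on at most three variables, so $\deg\xi_J\le3d|J|$. Also $\xi_J\xi_{J'}=\xi_{J\cup J'}$, and $\xi_J=0$ unless $J$ is independent.

Put $y_J=\tilde{\mathbb E}\,\xi_J$ for $|J|\le2t$. These functions have degree at most $6dt\le c_0n/2$. So (4) gives $y_\emptyset=1$, $y_J=\tilde{\mathbb E}\,\xi_J^2\ge0$, and
$$\sum_{|J|,|J'|\le t}c_Jc_{J'}y_{J\cup J'}=\tilde{\mathbb E}\Big(\sum_{|J|\le t}c_J\xi_J\Big)^2\ge0.$$
Thus $y$ is feasible. Its objective value is $\tilde{\mathbb E}\,|S(x)|=|\Omega|$. ∎

*Proof of Theorem 3.* Take $n=Dt$, where the integer $D\ge\max\{12d/c_0,\,d\Delta\}$ depends only on $d$ and is large enough for Lemma 5. Lemmas 8 and 9 give
$$\mathrm{las}_t(G(F))-\alpha(G(F))\ge n/(d\Delta)\ge t.$$
Moreover $\alpha(G(F))\le|\Omega|=6NL^d\le C_d\,t^{d/(d-1)}$. For later use we note that $\operatorname{diam}F\le C_d\,t^{1/(d-1)}$. ∎

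## 5 Ball packings and codes

### 5.1 The worst error for equal balls

Let $e_d(t,a)$ be the supremum of $\mathrm{las}_t(G(V))-\alpha(G(V))$ over all compact $V\subset\mathbb R^d$ with $\alpha(G(V))\le a$.

**Corollary 1.** *For $d\ge2$ and $t,a\ge1$,*
$$\begin{aligned}
e_d(t,a)&\le C_d\,a\,t^{-1/(d-1)}&&\text{always},\\
e_d(t,a)&\ge c_d\,a\,t^{-1/(d-1)}&&\text{if }t\le c_d\,a^{1-1/d},\\
e_d(t,a)&=0&&\text{if }t\ge C_d\,a^{1-1/d}.
\end{aligned}$$

*Proof.* The last line follows from Theorem 2(a) and Proposition 2.

For the first line, partition $\mathbb R^d$ into half-open grid cubes of side $1/d$, and color them by their index vectors modulo $d+1$. Each color class of $V$ is a finite union of cliques with no edges between them, so it has $\tau\le1$. Proposition 1 gives $\mathrm{las}_t(G(V))\le(d+1)^d\alpha(G(V))$. Now apply Theorem 2(b).

For the second line, let $F$ and $C_d$ be as in Theorem 3, and put $m=\lfloor a/(C_d\,t^{d/(d-1)})\rfloor$. Then $m\ge1$ if $c_d$ is small enough. Let $V$ be the union of $m$ far apart translates $F_1,\dots,F_m$ of $F$. From feasible vectors $y^{(i)}$ for the translates, form $y_J=\prod_iy^{(i)}_{J\cap F_i}$. This vector is feasible by the Schur product theorem, and the objective values add. Hence $e_d(t,a)\ge mt\ge a\,t^{-1/(d-1)}/(2C_d)$. ∎

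### 5.2 The sphere packing density

The optimal number of centers per unit volume for balls of diameter one, and its upper bound at step $t$, are
$$\delta_d=\lim_{R\to\infty}\frac{\alpha(G([0,R]^d))}{R^d},\qquad\delta_{d,t}=\limsup_{R\to\infty}\frac{\mathrm{las}_t(G([0,R]^d))}{R^d}.$$
The constant in the first line of Corollary 1 does not depend on $R$. Letting $R\to\infty$ gives a quantitative form of the convergence theorem of Cohn and Salmon [8].

**Corollary 2.** *For $d\ge2$ and $t\ge1$ we have $\delta_d\le\delta_{d,t}\le(1+C_d\,t^{-1/(d-1)})\,\delta_d$.*

### 5.3 Codes in compact manifolds

Once weights are allowed, Theorem 2(a) is sharp on the spherical code graph itself.

**Corollary 3.** *Let $M$ be a compact connected Riemannian manifold of dimension $d\ge2$ without boundary, such as $S^d$ or $\mathbb R\mathrm P^d$, and let $G=G(M,\theta)$. As $\theta\to0$, the least $t$ such that $\mathrm{las}_t(G,w)=\alpha_w(G)$ for all continuous $w\ge0$ is $\Theta(\theta^{1-d})=\Theta(\alpha(G)^{1-1/d})$.*

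*Proof.* Comparing volumes gives $\alpha(G)=\Theta(\theta^{-d})$. So the upper bound follows from Theorem 2(a) and Proposition 2.

For the lower bound, rescaled normal coordinates give a map $\psi$ from a fixed small ball in $\mathbb R^d$ to $M$ with
$$|x-x'|\le\operatorname{dist}(\psi(x),\psi(x'))\le(1+\varepsilon/2)\,|x-x'|.$$
Let $F$ be the set constructed for step $t$ in Section 4. If $t\le c\,\theta^{1-d}$, with $c>0$ small depending on $M$, a translate of $\theta F$ fits in this ball. By the gap in the distances in Lemma 7, its image $F'$ induces a copy of $G(F)$ in $G$.

Choose disjoint open cliques $U_v\ni v$ for $v\in F'$, so small that $U_u\cup U_v$ is a clique whenever $u$ and $v$ are adjacent. Let $w\colon M\to[0,1]$ be continuous, equal to $1$ on $F'$, and zero outside these cliques. Then $\alpha_w(G)=\alpha(G(F))$. A feasible vector $y$ for the graph induced on $F'$ gives a feasible measure for $G$ with mass $y_J$ at each $J$. Therefore
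$$\mathrm{las}_t(G,w)\ge\mathrm{las}_t(G(F))\ge\alpha_w(G)+t.\qquad∎$$

## References

1. J. Baek, L.F. Vargas, *Sum-of-squares certificates for copositive matrices via recursive identities: The de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices*, arXiv:2609.01010.
2. B. Bekker, *Optimization hierarchies for extremal geometry through complete positivity*, arXiv:2609.34845.
3. B. Bekker, F.M. de Oliveira Filho, *On the convergence of the $k$-point bound for topological packing graphs*, arXiv:2306.02725.
4. M. de Berg, H.L. Bodlaender, S. Kisfaludi-Bak, D. Marx, T.C. van der Zanden, *A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs*, arXiv:1803.10633.
5. D. Bienstock, N. Ozbay, *Tree-width and the Sherali–Adams operator*, Discrete Optim. 1 (2004).
6. M. Cáceres, S. Kisfaludi-Bak, S. Odak, *Shifting is optimal under Gap-ETH: A lower bound framework for geometric approximation schemes*, arXiv:2607.06069.
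7. T.M. Chan, *Polynomial-time approximation schemes for packing and piercing fat objects*, J. Algorithms 46 (2003).
8. H. Cohn, A. Salmon, *Sphere packing bounds via rescaling*, arXiv:2108.10936.
9. C. Dallard, M. Milanič, K. Štorgel, *Treewidth versus clique number. II. Tree-independence number*, J. Combin. Theory Ser. B 164 (2024).
10. T. Erlebach, K. Jansen, E. Seidel, *Polynomial-time approximation schemes for geometric intersection graphs*, SIAM J. Comput. 34 (2005).
11. E. Galby, A. Munaro, S. Yang, *Polynomial-time approximation schemes for independent packing problems on fractionally tree-independence-number-fragile graphs*, arXiv:2303.07444.
12. D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci. 259 (2001).
13. S. Har-Peled, K. Quanrud, *Approximation algorithms for polynomial-expansion and low-density graphs*, SIAM J. Comput. 46 (2017).
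14. A.R. Karlin, C. Mathieu, C.T. Nguyen, *Integrality gaps of linear and semi-definite programming relaxations for knapsack*, IPCO 2011.
15. D. de Laat, F. Vallentin, *A semidefinite programming hierarchy for packing problems in discrete geometry*, Math. Program. 151 (2015), arXiv:1311.3789.
16. M. Laurent, *A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming*, Math. Oper. Res. 28 (2003).
17. A. Magen, M. Moharrami, *Robust algorithms for max independent set on minor-free graphs based on the Sherali–Adams hierarchy*, APPROX 2009.
18. D. Marx, *On the optimality of planar and geometric approximation schemes*, FOCS 2007.
19. D. Marx, A. Sidiropoulos, *The limited blessing of low dimensionality*, SoCG 2014.
20. G. Schoenebeck, *Linear level Lasserre lower bounds for certain $k$-CSPs*, FOCS 2008.
21. W.D. Smith, N.C. Wormald, *Geometric separator theorems and applications*, FOCS 1998.
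22. G. Stamoulis, *Grouped color deletion, Lasserre exactness and clique-sum locality for rainbow matching*, arXiv:2604.25556.
23. M. Tulsiani, *CSP gaps and reductions in the Lasserre hierarchy*, STOC 2009.
24. L.G. Valiant, G.J. Brebner, *Universal schemes for parallel communication*, STOC 1981.
25. M.J. Wainwright, M.I. Jordan, *Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations*, Technical Report 671, UC Berkeley, 2004.
26. N. Yolov, *Minor-matching hypertree width*, SODA 2018.
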